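# Talagrand inequality for β-heavy tailed random variables with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Talagrand (or Hoffmann-Jørgensen) inequality in Orlicz norm for sums of arbitrary Banach-valued functions of strongly correlated Gaussian variables. The setting covers fractional Gaussian noise with any Hurst index $H\in[1/2,1)$ and the lattice free field in dimension at least 3. For these models, we determine the best constant for every Young function, up to a factor depending only on the model. The inequality of Chamakh, Gobet and Liu for β-heavy tails remains true for every β and every such $H$. In contrast, the inequality for α-exponential tails holds if and only if $\alpha\le 2-2H$, and the best constant in $L_q$ has order $(q/\ln q)^{1/(2-2H)}$. Pointwise and uniform deviation bounds follow.

*MSC2020 subject classifications:* Primary 60E15; secondary 60G15, 60B11

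*Keywords:* heavy tails; long memory; Orlicz norm; Talagrand inequality; Gaussian subordination; localization; empirical process

## 1. Introduction

### 1.1. Concentration inequalities and long memory

Chamakh, Gobet and Liu [CGL] obtained concentration inequalities for independent variables whose tails lie between the polynomial and the stretched exponential scales. Their leading example is the exponential of a Gaussian variable. In applications, the Gaussian variables in the exponent are often strongly correlated. In long-memory stochastic volatility models [BCdL98], for instance, the correlations are not even summable.

This suggests the following question. *Does the inequality of [CGL] survive when the underlying Gaussian variables have long memory? More generally, how much memory can a given Orlicz norm tolerate?*

### 1.2. Orlicz norm

A Young function is a convex, strictly increasing function $\Psi:\mathbb R^+\to\mathbb R^+$ with $\Psi(0)=0$. We always write $\psi:=\ln(1+\Psi)$. For a random variable $Y$ in a separable Banach space $(B,\|\cdot\|_B)$, set
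$$\|Y\|_\Psi:=\inf\{c>0:\ \mathbb E\,\Psi(\|Y\|_B/c)\le 1\}.$$
Markov's inequality gives
$$\mathbb P(\|Y\|_B\ge t)\le 2\exp\big(-\psi(t/\|Y\|_\Psi)\big).\tag{1.1}$$
The α-exponential tails correspond to $\psi(x)\asymp x^\alpha$ for $x\ge1$. The β-heavy tails of [CGL] correspond to
$$\Psi^{\mathtt{HT}}_\beta(x):=\exp\big((\ln(1+x))^\beta\big)-1,\qquad\beta>1.\tag{1.2}$$
The inverse of this function is $\Psi^{\mathtt{HT}}_{1/\beta}$, given by the same formula.

### 1.3. Talagrand inequality

Write $[M]:=\{1,\dots,M\}$, $S:=\sum_{m\in[M]}Y_m$ and $Y^\star:=\max_{m\in[M]}\|Y_m\|_B$. The inequality under study is
$$\|S\|_\Psi\le\mathcal K\big(\|S\|_{L_1(B)}+\|Y^\star\|_\Psi\big),\tag{1.3}$$
where $\mathcal K$ must not depend on $M$ or $B$.

For independent summands, it is due to Hoffmann-Jørgensen [HJ74] in $L_q$, where the best constant has order $q/\ln q$ [JSZ85, Tal89]. Talagrand [Tal89] proved it for α-exponential tails with $\alpha\le1$, and [CGL] proved it for (1.2). Adamczak and Kutek [AK23] then showed that it holds for independent summands exactly when $\psi(ku)\le Kk(\psi(u)+\ln k)$ for some $K$ and all large $k,u$.

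Related bounds for empirical processes are known under weak dependence [Sam00, Ada08]. For functions of correlated Gaussian variables, there are moment and maximal inequalities [Taq77, BS13, NN20, MZ26], as well as limit theorems for empirical processes [DT89, Buc16]. These rely mainly on Hermite expansions, whose orthogonality is not available in a general Banach space. We know of no earlier version of (1.3) under long memory for general $B$, even with $\Psi(x)=x^2$.

### 1.4. Our contribution

We measure memory by an exponent $\gamma\in(0,1]$. It equals $2-2H$ for fractional Gaussian noise and $1$ for independent variables. We prove that (1.3) holds if and only if, with the normalization $\Psi(1)=1$, there is a constant $K$ such that
$$\psi(ku)\le K\,k^{\gamma}\,\big(\psi(u)+\ln k\big),\qquad k,u\ge1.\tag{1.4}$$
We also find the order of the best constant. The criterion of [AK23] is the case $\gamma=1$.

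Every α-exponential norm violates (1.4) once $\gamma<\alpha$, whereas the β-heavy tailed norms satisfy it for all $\gamma$. Thus the inequality of [CGL] is robust to memory in a way that Talagrand's original one is not.

The proof conditions on a Gaussian component which makes the summands independent. Under long memory, the conditional mean can be the dominant part of $S$, and it is the main difficulty. We show that, along every line through a typical point, it is close to a $B$-valued polynomial of degree less than $1/\gamma$. The localization lemma of Lovász and Simonovits then gives a dimension-free tail bound.

Applying localization to exact polynomials is a known method [CW01, NSV03]. The separation of bounded and large summands is in the spirit of [Tal89, Ada08]. The lower bound uses the Gaussian shift familiar from entropic repulsion [BDZ95].

### 1.5. Outline

Section 2 describes the model and its examples. It then states the Talagrand inequality (Theorem 2.1), its optimality (Theorem 2.2) and two deviation bounds (Corollary 2.3 and Theorem 2.4). Proposition 2.2 shows that neither half of the assumption can be discarded. All proofs are in Section 3.

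## 2. Motivating examples and main results

### 2.1. Setting

Replacing $\Psi$ by $\Psi(\lambda\,\cdot)$ multiplies the norm by $\lambda$. In statements about a general Young function we therefore assume $\Psi(1)=1$, and call $\Psi$ *normalized*. Then $\Psi(u)\ge u$ and $\psi(u)\ge\ln2$ for $u\ge1$.

Let $G=(G_m)_{m\in[M]}$ be a centered Gaussian vector. A family $(Y_m)_{m\in[M]}$ is *subordinated to $G$* if
$$Y_m=f_m(X_m),\qquad X_m:=(G_m,\eta_m),$$
where the $f_m$ are measurable $B$-valued functions and $G,\eta_1,\dots,\eta_M$ are independent. No regularity, centering or Hermite rank is required. Every independent family is of this form.

Denote by $|\cdot|_s$ the $\ell_s$ norm. Fix $\gamma\in(0,1]$ and $L\ge1$.

**Assumption $\mathbf A(\gamma,L)$.** *There is $\delta>0$ such that, for all $a\in\mathbb R^M$,*
$$\delta\,|a|_2^2\ \le\ \mathrm{Var}\Big(\sum_{m\in[M]}a_mG_m\Big)\ \le\ L\delta\,|a|^2_{2/(2-\gamma)}.\tag{2.1}$$

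The upper bound allows $\mathrm{Var}(\sum_m G_m)$ to grow like $M^{2-\gamma}$.

### 2.2. Motivating examples

Consider a centered stationary Gaussian field on $\mathbb Z^d$ with unit variance, whose spectral density is bounded away from zero. We say that it has *memory exponent $\gamma$* in either of the following cases:

- $\gamma<1$ and $\mathrm{Cov}(G_x,G_y)\asymp(1+|x-y|_2)^{-d\gamma}$;
- $\gamma=1$ and the spectral density is also bounded above.

All finite subfamilies of such a field satisfy $\mathbf A(\gamma,L)$ with the same $L$. Indeed, Parseval's identity gives the lower bound in (2.1), and also the upper bound when $\gamma=1$. When $\gamma<1$, the upper bound is the discrete Hardy–Littlewood–Sobolev inequality.

#### 2.2.1. Log-normal variables with long memory

Fractional Gaussian noise with Hurst index $H\in(1/2,1)$ has covariance $\asymp(1+|n|)^{2H-2}$ and spectral density $\asymp|\lambda|^{1-2H}$ on $[-\pi,\pi]$. Its memory exponent is $\gamma=2-2H$. The log-normal sequence $e^{\sigma G_m}$ and the stochastic volatility model $e^{\sigma G_m}\eta_m$ are subordinated to it.

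#### 2.2.2. The lattice free field

For $d\ge3$, the Gaussian free field on $\mathbb Z^d$ has covariance $\asymp(1+|x|_2)^{2-d}$. Its spectral density is proportional to $1/\sum_{j\le d}(1-\cos\lambda_j)$. Its memory exponent is $\gamma=1-2/d$.

### 2.3. Orlicz norms under long memory: properties and inequalities

For a normalized Young function, define
$$\kappa_\gamma(\Psi):=\sup_{k\ge1,\ u\ge1}\ \frac{ku}{\psi^{-1}\big(k^\gamma(\psi(u)+\ln k)\big)},\tag{2.2}$$
where $k$ and $u$ are real.

**Proposition 2.1.** *Let $\gamma\in(0,1]$.*

1. *We have $\kappa_\gamma(\Psi)\ge1$, and $\kappa_\gamma(\Psi)<\infty$ if and only if (1.4) holds for some $K$.*
2. *For every $\beta>1$, the normalized dilate of $\Psi_\beta^{\mathtt{HT}}$ has finite $\kappa_\gamma$.*
3. *If $\psi(x)\asymp x^\alpha$ on $[1,\infty)$, then $\kappa_\gamma(\Psi)<\infty$ if and only if $\alpha\le\gamma$.*
4. *If $\Psi(x)=x^q$ with $q\ge3$, then $\kappa_\gamma(\Psi)\asymp(q/\ln q)^{1/\gamma}$, with constants depending only on $\gamma$.*

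**Theorem 2.1** (Talagrand inequality under long memory). *There is a constant $K$, depending only on $(\gamma,L)$, with the following property. For every normalized Young function $\Psi$, every separable Banach space $B$, and every family subordinated to a vector satisfying $\mathbf A(\gamma,L)$,*
$$\|S\|_\Psi\le K\,\kappa_\gamma(\Psi)\big(\|S\|_{L_1(B)}+\|Y^\star\|_\Psi\big).\tag{2.3}$$
*In particular, (1.3) holds for $\Psi^{\mathtt{HT}}_\beta$, for every $\beta>1$, with a constant depending only on $(\beta,\gamma,L)$.*

**Theorem 2.2** (Optimality). *Fix a field with memory exponent $\gamma$. Let $\mathcal K(\Psi)\in(0,\infty]$ be the best constant in (1.3) over all families subordinated to its finite subfamilies. There is a constant $K$, depending only on the field, such that for every normalized Young function,*
$$K^{-1}\kappa_\gamma(\Psi)\le\mathcal K(\Psi)\le K\kappa_\gamma(\Psi).$$
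*The lower bound already holds for $Y_m=f(G_m)$ with $f:\mathbb R\to\mathbb R$ odd and bounded.*

Together with Proposition 2.1, this gives the threshold and the $L_q$ constant announced in the abstract.

The maximal inequality of [CGL, Theorem 2.2] requires no independence. It states that
$$\|Y^\star\|_{\Psi_\beta^{\mathtt{HT}}}\le C_\beta\,\Psi^{\mathtt{HT}}_{1/\beta}(M)\max_{m\in[M]}\|Y_m\|_{\Psi_\beta^{\mathtt{HT}}},\tag{2.4}$$
where $\Psi^{\mathtt{HT}}_{1/\beta}(M)=M^{o(1)}$. Combining it with Theorem 2.1 gives explicit deviation bounds.

**Corollary 2.3** (A concentration inequality for the sum). *Assume $\mathbf A(\gamma,L)$ and let $\beta>1$. Let $(Y_m)$ be a centered subordinated family in a separable Hilbert space. Set $\mu_2:=\max_m\|Y_m\|_{L_2(B)}$ and $\mu_\beta:=\max_m\|Y_m\|_{\Psi^{\mathtt{HT}}_\beta}$. Then, for all $\varepsilon>0$,*
$$\mathbb P\Big(\frac{\|S\|_B}{M}\ge\varepsilon\Big)\le2\exp\left(-\left(\ln\Big(1+\frac{\varepsilon M}{K\big(\mu_2M^{1-\gamma/2}+\mu_\beta\Psi^{\mathtt{HT}}_{1/\beta}(M)\big)}\Big)\right)^{\beta}\right),$$
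*where $K$ depends only on $(\beta,\gamma,L)$.*

Compared with the independent case, $\sqrt M$ is replaced by $M^{1-\gamma/2}$ and the shape of the tail is unchanged.

**Theorem 2.4** (A uniform concentration inequality). *Assume $\mathbf A(\gamma,L)$, let $\beta>1$, and suppose that the $X_m$ are identically distributed. Let $\mathcal F$ be a countable class of real measurable functions whose subgraphs have Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$. Suppose that $\bar f:=\sup_{f\in\mathcal F}|f|$ satisfies $\|\bar f(X_1)\|_{\Psi_\beta^{\mathtt{HT}}}<\infty$. Set*
$$\Delta:=\frac{\sup_{f\in\mathcal F}\sqrt{\mathrm{Var}\,f(X_1)}}{M^{\gamma/2}}+\sqrt{\frac VM}\,\|\bar f(X_1)\|_{L_2}+\frac{\Psi^{\mathtt{HT}}_{1/\beta}(M)}{M}\,\|\bar f(X_1)\|_{\Psi^{\mathtt{HT}}_\beta}.$$
*Then, for all $\varepsilon>0$ and a constant $K$ depending only on $(\beta,\gamma,L)$,*
$$\mathbb P\Big(\sup_{f\in\mathcal F}\Big|\frac1M\sum_{m\in[M]}f(X_m)-\mathbb Ef(X_1)\Big|\ge\varepsilon\Big)\le2\exp\Big(-\Big(\ln\Big(1+\frac{\varepsilon}{K\Delta}\Big)\Big)^\beta\Big).$$

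Memory and complexity enter $\Delta$ through separate terms: the slow rate $M^{-\gamma/2}$ is not multiplied by $\sqrt V$. This is a finite-sample counterpart of the reduction principle of [DT89].

Finally, both halves of (2.1) play a role.

**Proposition 2.2.** *Let $\Psi=\Psi^{\mathtt{HT}}_\beta$ with $\beta>1$. In each of the following cases, no finite constant makes (1.3) true for all subordinated families.*

1. *The vector $G$ ranges over the Gaussian vectors with variances in $[1/2,2]$ that satisfy only the upper bound in (2.1), with $\delta=1$. Here $\gamma<1$ is arbitrary and $L$ is a large enough constant depending on $\gamma$.*
2. *The vector $G$ ranges over the initial segments of a stationary Gaussian sequence with unit variance, whose covariance is positive and slowly varying at infinity.*

## 3. Proofs

### 3.1. Proof of Theorem 2.1

In this proof, $K$ denotes a constant depending only on $(\gamma,L)$, whose value may change at each occurrence, and $K_0$ denotes a large enough universal constant. Set
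$$r:=\frac2\gamma,\qquad c:=\frac1{4(2r+3)^2},\qquad p_0:=e^{1/c},\qquad\theta(p):=\Big(\frac p{\ln p}\Big)^{1/\gamma}.$$
The parameter $p\ge p_0$ will index events of probability $e^{-p}$.

#### 3.1.1. Preliminary results

We use the usual symmetrization and contraction inequalities [LT91, Chapters 4 and 6], together with the next three known results.

**Lemma 3.1.** *Let $T$ be a sum of independent centered $B$-valued variables of norm at most $2$, and let $R:=\mathbb E\|T\|_B$. Then $\mathbb E\varphi(T)^2\le4\max(1,R)^2$ for every $\varphi$ in the dual unit ball. Moreover, for $t>0$,*
$$\mathbb P(\|T\|_B\ge R+t)\le K_0\exp\Big(-\frac t{K_0}\ln\Big(1+\frac t{(1+R)^2}\Big)\Big).$$

*Proof.* Put $\sigma^2:=\mathbb E\varphi(T)^2$. Then $\mathbb E\varphi(T)^4\le3\sigma^4+4\sigma^2$, so Hölder's inequality gives $\sigma^6\le R^2(3\sigma^4+4\sigma^2)$. Hence $\sigma\le2R$ whenever $\sigma\ge2$.

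The tail bound is Talagrand's inequality [Tal96, Theorem 1.4]. Its variance parameter is at most $\sup_\varphi\mathbb E\varphi(T)^2$ plus a universal multiple of $R$ (see [Led01, Chapter 7]). It is therefore bounded by a universal multiple of $(1+R)^2$. □

**Lemma 3.2** (Localization; [LS93], [KLS95, Theorem 2.1]). *Let $u_1,u_2$ be lower semicontinuous integrable functions on $\mathbb R^M$ with positive integrals. There exist $a,b\in\mathbb R^M$ and an affine function $\ell:[0,1]\to\mathbb R^+$ such that*
$$\int_0^1\ell(t)^{M-1}u_i\big((1-t)a+tb\big)\,\mathrm dt>0,\qquad i=1,2.$$

**Lemma 3.3** (see [Led01, Chapters 2 and 5], [LV07, Section 5]). *Let $\nu$ be a centered probability measure on $\mathbb R$ whose density is $e^{-t^2/2}$ times a log-concave function. Let $\tau$ be its standard deviation. Then $\tau\le1$, the density is at most $K_0/\tau$, and for $x>0$,*
$$\nu(|t|>x)\le2e^{-x^2/2},\qquad\nu(|t|>K_0\tau x)\le2e^{-x}.$$

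Rescaling $G$, we assume from now on that $\delta=1$. We denote its covariance matrix by $\Sigma$. The following lemma replaces [Tal89, Lemma 8].

**Lemma 3.4.** *There is $c_1\in(0,1]$, depending only on $(\gamma,L)$, such that for all events $E_m\in\sigma(X_m)$,*
$$\mathbb P\Big(\bigcup_mE_m\Big)\ge c_1\min\Big(1,\sum_m\mathbb P(E_m)\Big).$$

*Proof.* Write $\pi_m:=\mathbb P(E_m)$, $\lambda:=\sum_m\pi_m$ and $\rho_{mn}:=|\mathrm{Corr}(G_m,G_n)|\le|\Sigma_{mn}|$. The exponents $r$ and $2/(2-\gamma)$ are conjugate. Hence (2.1), the Cauchy–Schwarz inequality and duality give $\sum_n\rho_{mn}^r\le L^r$. We claim that
$$\mathbb P(E_m\cap E_n)\le e\,\pi_m\pi_n+K\rho_{mn}^r(\pi_m+\pi_n).\tag{3.1}$$

This is trivial if $\rho:=\rho_{mn}>1/4$, which includes the case $m=n$. It is also trivial if $\rho=0$. Otherwise, apply Nelson's hypercontractive inequality [Jan97, Chapter 5] to the $[0,1]$-valued functions $\mathbb P(E_m|G_m)$ and $\mathbb P(E_n|G_n)$, with both exponents equal to $1+\rho$. It gives
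$$\mathbb P(E_m\cap E_n)\le(\pi_m\pi_n)^{1/(1+\rho)}\le(\pi_m\pi_n)^{1-\rho}.$$
If $\pi_m\pi_n\ge e^{-1/\rho}$, this is at most $e\pi_m\pi_n$. If not, it is at most $\sqrt{\pi_m\pi_n}\,e^{-1/(4\rho)}\le K\rho^r(\pi_m+\pi_n)$. This proves (3.1).

Summing (3.1) gives $\mathbb E(\sum_m\mathbf 1_{E_m})^2\le e\lambda^2+K\lambda$. By the Cauchy–Schwarz inequality, $\mathbb P(\bigcup_m E_m)\ge\lambda/(e\lambda+K)$. □

#### 3.1.2. Conditioning and change of measure

Set $A:=(\Sigma-\mathrm{Id})^{1/2}$. By (2.1) and duality,
$$|Ax|_r\le\sqrt L\,|x|_2,\qquad x\in\mathbb R^M.\tag{3.2}$$
We may assume that $G=Z+W$ with $W=Ag$, where $Z$ and $g$ are independent standard Gaussian vectors.

For $w\in\mathbb R^M$, let $\mathbb P_w$ be the law of $(X_m)$ when $G$ is replaced by $Z+w$. It is the conditional law given $W=w$, and the $X_m$ are independent under it. The density of $\mathbb P_{w+h}$ with respect to $\mathbb P_w$ on the $m$-th coordinate is
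$$\Lambda_m:=\exp\big(h_m(G_m-w_m)-h_m^2/2\big).$$

Call $h\in\mathbb R^M$ *$p$-admissible* if $|h|_r\le3\sqrt{Lp}$. Gaussian concentration and (3.2) give the following fact.

**(E)** *If a Borel set $\mathcal A$ satisfies $\mathbb P(g\in\mathcal A)\ge1/2$, then with probability at least $1-e^{-p}$ one can write $W=w+h$, with $w\in A(\mathcal A)$ and $h$ $p$-admissible.*

We use (E) only to bound conditional probabilities of events that do not depend on the decomposition. No measurable choice of $(w,h)$ is therefore needed.

For a $p$-admissible $h$, define
$$J:=\{m:h_m^2>c\ln p\},\qquad I:=[M]\setminus J,\qquad D:=p^{1/4}.$$

**Lemma 3.5.** *For $p\ge p_0$, every $w$, and every $p$-admissible $h$,*
$$|J|\le K\theta(p),\qquad\sum_{m\in I}\mathbb E_w\big[\Lambda_m^2\mathbf 1_{\Lambda_m>D}\big]\le K.$$

*Proof.* The first bound follows from $|J|(c\ln p)^{r/2}\le(9Lp)^{r/2}$.

Since $D\ge e$, we have $|h_m(G_m-w_m)|\ge1$ on $\{\Lambda_m>D\}$. Also, $\mathbb E_w\Lambda_m^s\le e^{s^2h_m^2/2}$ for $s\ge0$. The Cauchy–Schwarz inequality then gives
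$$\mathbb E_w\big[\Lambda_m^2\mathbf 1_{\Lambda_m>D}\big]\le\frac{|h_m|^r}{D^{2r+1}}\,\mathbb E_w\big[\Lambda_m^{2r+3}|G_m-w_m|^r\big]\le\frac{K|h_m|^r}{p^{r/2+1/4}}\,e^{(2r+3)^2h_m^2}.$$
For $m\in I$, the exponential is at most $p^{1/4}$. Summing over $I$ concludes the proof. □

#### 3.1.3. Bounded summands

**Proposition 3.1.** *If $\|Y_m\|_B\le1$ for all $m$ and $\mathbb E\|S\|_B\le1$, then*
$$\mathbb P\big(\|S\|_B>K\theta(p)\big)\le3e^{-p},\qquad p\ge p_0.$$

*Proof.* Set $F(w):=\mathbb E_wS$ and $N(w):=\mathbb E_w\|S\|_B$. Both are continuous, since $S$ is bounded and $w\mapsto\mathbb P_w$ is continuous in total variation. As $\mathbb EN(W)\le1$, the open set
$$\mathcal A:=\{x:N(Ax)<3\}$$
has Gaussian measure at least $2/3$.

In the first two steps, fix $w$ with $N(w)<3$ and put $\bar Y_m:=Y_m-\mathbb E_wY_m$. Thus $\|\bar Y_m\|_B\le2$ and $\mathbb E_w\|\sum_m\bar Y_m\|_B\le6$.

▷ **Conditional fluctuations.** We show that, for every $p$-admissible $h$,
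$$\mathbb P_{w+h}\big(\|S-F(w+h)\|_B>K\theta(p)\big)\le e^{-p}.\tag{3.3}$$
The indices in $J$ contribute at most $2|J|\le K\theta(p)$. It remains to treat $T:=\sum_{m\in I}(Y_m-\mathbb E_{w+h}Y_m)$.

Let $(\varepsilon_m)$ be independent Rademacher variables. Lemma 3.5 gives $\sum_{m\in I}\mathbb P_{w+h}(\Lambda_m>D)\le K$. By symmetrization,
$$R:=\mathbb E_{w+h}\|T\|_B\le K+2\,\mathbb E_{w+h}\Big\|\sum_{m\in I}\varepsilon_m\bar Y_m\mathbf 1_{\Lambda_m\le D}\Big\|_B.$$

Take further independent variables $b_m$, Bernoulli with mean $1/D$, and $U_m$, uniform on $[0,1]$. The law of $b_m\varepsilon_m\bar Y_m\mathbf 1_{\Lambda_m\le D}$ under $\mathbb P_{w+h}$ equals the law of $\varepsilon_m\bar Y_m\mathbf 1_{U_m\le\Lambda_m/D\le1}$ under $\mathbb P_w$, because the two laws agree on $B\setminus\{0\}$. Jensen's inequality in $(b_m)$, contraction and symmetrization yield
$$\begin{aligned}\mathbb E_{w+h}\Big\|\sum_{m\in I}\varepsilon_m\bar Y_m\mathbf 1_{\Lambda_m\le D}\Big\|_B&\le D\,\mathbb E_w\Big\|\sum_{m\in I}\varepsilon_m\bar Y_m\mathbf 1_{U_m\le\Lambda_m/D\le1}\Big\|_B\\&\le D\,\mathbb E_w\Big\|\sum_{m\in[M]}\varepsilon_m\bar Y_m\Big\|_B\le12D.\end{aligned}$$
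Hence $1+R\le Kp^{1/4}$.

Apply Lemma 3.1 with $t=K'p/\ln p$. For $K'$ large enough in terms of $(\gamma,L)$, we have $t/(1+R)^2\ge p^{1/4}$, and the resulting bound is at most $e^{-p}$. Since $R+t\le K\theta(p)$, this proves (3.3).

▷ **Polynomial approximation along lines.** Let $n:=\lceil1/\gamma\rceil-1$, so that $2n<r\le2n+2$. Fix $v$ with $|v|_r\le\sqrt L$. We construct a $B$-valued polynomial $Q$ of degree at most $n$, independent of $p$, such that
$$\|F(w+tv)-Q(t)\|_B\le K\theta(p)\qquad\text{for all }p\ge p_0,\ |t|\le3\sqrt p.\tag{3.4}$$

Put $h:=tv$, which is $p$-admissible. Let $\mathrm{He}_j$ denote the monic Hermite polynomials. In $L_2(\mathbb P_w)$ we have the orthogonal expansion $\Lambda_m=\sum_{j\ge0}h_m^j\mathrm{He}_j(G_m-w_m)/j!$. Define
$$\Pi_m:=\sum_{j=1}^n\frac{h_m^j}{j!}\mathrm{He}_j(G_m-w_m),\qquad Q(t):=F(w)+\sum_{m\in[M]}\mathbb E_w[\bar Y_m\Pi_m].$$
Set $\omega_m:=\Lambda_m-1-\Pi_m$ for $m\in I$, and $\omega_m:=-\Pi_m$ for $m\in J$. Then
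$$F(w+h)-Q(t)=\sum_{m\in J}\big(\mathbb E_{w+h}Y_m-\mathbb E_wY_m\big)+\sum_{m\in[M]}\mathbb E_w[\bar Y_m\omega_m].$$
The first sum has norm at most $2|J|\le K\theta(p)$.

For $m\in I$, considering $|h_m|\le1$ and $|h_m|>1$ separately gives
$$\mathbb E_w\omega_m^2=\sum_{j>n}\frac{h_m^{2j}}{j!}\le|h_m|^re^{h_m^2}\le p^c|h_m|^r.$$
For $m\in J$ we have $|h_m|\ge1$, so $\mathbb E_w\omega_m^2\le e|h_m|^{2n}\le p^c|h_m|^r$ as well.

Let $\varphi$ belong to the dual unit ball. By independence and Lemma 3.1, $\sum_m\mathbb E_w\varphi(\bar Y_m)^2\le144$. The Cauchy–Schwarz inequality gives
$$\varphi\Big(\sum_m\mathbb E_w[\bar Y_m\omega_m]\Big)\le12\,\big(p^c|h|_r^r\big)^{1/2}\le Kp^{c/2+r/4}\le K\theta(p),$$
because $c/2+r/4<r/2$. This proves (3.4).

▷ **Localization.** We show that
$$\mathbb P\big(\|F(W)\|_B>K\theta(p)\big)\le e^{-p}.\tag{3.5}$$
Suppose that the open set $\mathcal O:=\{x:\|F(Ax)\|_B>y\}$ has Gaussian measure greater than $e^{-p}$. It suffices to prove $y\le K\theta(p)$.

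Apply Lemma 3.2 to $\mathbf 1_{\mathcal A}-1/2$ and $\mathbf 1_{\mathcal O}-e^{-p}$, each multiplied by the standard Gaussian density. If the resulting segment is a single point, that point belongs to $\mathcal A\cap\mathcal O$, and so $y<3$.

Otherwise, we obtain a probability measure $\nu$ on the segment with
$$\nu(\mathcal A)>1/2,\qquad\nu(\mathcal O)>e^{-p}.$$
Parametrize its line as $x(t)=x(0)+tz$, with $|z|_2=1$ and $\nu$ centered. We identify points with their parameter. Lemma 3.3 applies to $\nu$.

By Chebyshev's inequality, $\mathcal A\cap[-2\tau,2\tau]$ has $\nu$-measure at least $1/4$. Its Lebesgue measure is therefore at least $\tau/(4K_0)$. Choosing points successively, we find $t_0,\dots,t_n$ in this set with mutual distances at least $\tau/(8K_0(n+1))$. Moreover, since $4e^{-2p}<e^{-p}$, there is $t_\star\in\mathcal O$ with
$$|t_\star|\le\min\big(2\sqrt p,\ 2K_0p\tau\big).$$

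Use (3.4) with $w=Ax(t_0)$ and $v=Az$. We have $|t_j-t_0|\le4$ and $\|F(Ax(t_j))\|_B<3$. The case $p=p_0$ of (3.4) thus gives $\|Q(t_j-t_0)\|_B\le K$ for every $j$. By Lagrange interpolation,
$$\|Q(t_\star-t_0)\|_B\le K\sum_{j=0}^n\prod_{i\ne j}\frac{|t_\star-t_i|}{|t_j-t_i|}\le Kp^n\le K\theta(p).$$
The scale $\tau$ cancels in each ratio, and the last step uses $n<1/\gamma$.

Finally, $|t_\star-t_0|\le3\sqrt p$, so (3.4) yields $y<\|F(Ax(t_\star))\|_B\le K\theta(p)$. This proves (3.5).

The proposition follows from (E), (3.3) and (3.5). □

#### 3.1.4. Large summands

**Proposition 3.2.** *Let $E_m\in\sigma(X_m)$ be events, and let $\zeta_m\ge0$ be $\sigma(X_m)$-measurable variables with $\sum_m\mathbb E[e^{\zeta_m}\mathbf 1_{E_m}]\le1$. For $p\ge p_0$, set $\phi_m:=(\zeta_m+\ln p)\mathbf 1_{E_m}$. Then*
$$\mathbb P\big(|\phi|_{1/\gamma}>Kp\big)\le3e^{-p}.$$

*Proof.* Put $\pi_m(w):=\mathbb E_w[e^{\zeta_m}\mathbf 1_{E_m}]$. The set $\{x:\sum_m\pi_m(Ax)<3\}$ has Gaussian measure at least $2/3$. By (E), it is enough to prove the bound $2e^{-p}$ under $\mathbb P_{w+h}$, when $\sum_m\pi_m(w)<3$ and $h$ is $p$-admissible.

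▷ **Indices in $I$.** Split according to whether $\Lambda_m\le D$, and use $ab\le a^2+b^2$ on the complement. This gives
$$\mathbb E_{w+h}[e^{\zeta_m/2}\mathbf 1_{E_m}]\le(D+1)\pi_m(w)+\mathbb E_w[\Lambda_m^2\mathbf 1_{\Lambda_m>D}].$$
By independence and Lemma 3.5,
$$\mathbb E_{w+h}\exp\Big(\frac12\sum_{m\in I}\phi_m\Big)\le\prod_{m\in I}\Big(1+\sqrt p\,\mathbb E_{w+h}[e^{\zeta_m/2}\mathbf 1_{E_m}]\Big)\le e^{Kp^{3/4}}.$$
Thus $\sum_{m\in I}\phi_m\le Kp$, except with probability $e^{-p}$.

▷ **Indices in $J$.** Assume $J\neq\emptyset$. The Cauchy–Schwarz inequality gives $\mathbb E_{w+h}[e^{\zeta_m/2}\mathbf 1_{E_m}]\le\sqrt3\,e^{h_m^2/2}$. Therefore
$$\chi_m:=(\zeta_m-h_m^2-2\ln|J|)_+\mathbf 1_{E_m}$$
satisfies $\mathbb E_{w+h}e^{\chi_m/2}\le1+\sqrt3/|J|$. Hence $\sum_{m\in J}\chi_m\le2p+2\sqrt3$, except with probability $e^{-p}$.

For $m\in J$, Lemma 3.5 gives $2\ln|J|+\ln p\le K\ln p\le Kh_m^2$, and so $\phi_m\le\chi_m+Kh_m^2$. Outside the two exceptional events,
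$$|\phi|_{1/\gamma}\le\sum_{m\in I}\phi_m+\sum_{m\in J}\chi_m+K|h|_r^2\le Kp.\qquad\square$$

#### 3.1.5. Completion of the proof of Theorem 2.1

▷ **Rescaling.** We may assume that $\kappa:=\kappa_\gamma(\Psi)$ is finite. By homogeneity, it suffices to prove $\|S\|_\Psi\le K\kappa$ when
$$\|S\|_{L_1(B)}+\|Y^\star\|_\Psi\le c_1/2.$$
Convexity gives $\mathbb E\Psi(Y^\star)\le c_1/2$. Hence $\mathbb P(Y^\star>t)\le c_1/2$ for $t\ge1$, and Lemma 3.4 implies
$$\sum_m\mathbb P(\|Y_m\|_B>t)\le c_1^{-1}\,\mathbb P(Y^\star>t),\qquad t\ge1.$$
With $E_m:=\{\|Y_m\|_B>1\}$, integration gives
$$\sum_m\mathbb E\big[\Psi(\|Y_m\|_B)\mathbf 1_{E_m}\big]\le1/2.$$

Since $\Psi(u)\ge u$ for $u\ge1$, the sum $S':=\sum_mY_m\mathbf 1_{E_m^c}$ satisfies $\mathbb E\|S'\|_B\le1$. So Proposition 3.1 applies to $S'$. Since $e^{\psi(u)}\le2\Psi(u)$ for $u\ge1$, Proposition 3.2 applies with $\zeta_m:=\psi(\|Y_m\|_B)$.

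▷ **Deviation bounds.** Fix $x\ge1$ and take $p:=p_0\psi(x)/\ln2$. Then $p\ge\max(p_0,2\psi(x))$. We claim that
$$u\le K\kappa x\Big(\frac{\psi(u)+\ln p}{p}\Big)^{1/\gamma},\qquad1\le u\le x.\tag{3.6}$$

Define $k>0$ by $k^\gamma=\psi(x)/(\psi(u)+\gamma^{-1}\ln p)$. It is enough to check that $ku\le\kappa x$. This is clear if $k\le1$. If $k>1$, then $k^\gamma\le p$ implies $k^\gamma(\psi(u)+\ln k)\le\psi(x)$, and (2.2) gives $ku\le\kappa x$. This proves (3.6).

Taking $u=1$ in (3.6) shows that $\theta(p)\le K\kappa x$. Taking $u=\|Y_m\|_B$ shows that, on $\{Y^\star\le x\}$,
$$\|S-S'\|_B\le K\kappa x\,\big(|\phi|_{1/\gamma}/p\big)^{1/\gamma}.$$
The two propositions therefore give
$$\mathbb P(\|S\|_B>K\kappa x)\le\mathbb P(Y^\star>x)+\frac6{(1+\Psi(x))^2},\qquad x\ge1.\tag{3.7}$$

▷ **Orlicz norm bounds.** Integrating (3.7) against $\mathrm d\Psi(x)$, we obtain
$$\mathbb E\,\Psi\Big(\frac{\|S\|_B}{K\kappa}\Big)\le1+\mathbb E\Psi(Y^\star)+6\int_1^\infty\frac{\mathrm dy}{(1+y)^2}\le5.$$
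By convexity, $\|S\|_\Psi\le5K\kappa$. The assertion about $\Psi_\beta^{\mathtt{HT}}$ follows from Proposition 2.1. □

### 3.2. Proof of Theorem 2.2

The upper bound is Theorem 2.1. For the lower bound, suppose that (1.3) holds with a finite constant $\mathcal K$ for all odd bounded $f$. Taking $M=1$ and $f=\mathrm{sign}$ gives $\mathcal K\ge1/2$. The other constants below depend only on the field.

▷ **A common factor.** For every integer $n\ge1$, there are $n$ sites and a standard Gaussian linear combination $\xi$ of the corresponding variables $G_1,\dots,G_n$ such that
$$\mathrm{Cov}(G_m,\xi)\ge b\,n^{-\gamma/2},\qquad m\in[n],\tag{3.8}$$
where $b\in(0,1]$ does not depend on $n$.

If $\gamma<1$, choose the sites in a cube of side $\lceil n^{1/d}\rceil$ and let $\xi$ be the normalized sum. Then $\mathrm{Cov}(G_m,\sum_jG_j)\ge n^{1-\gamma}/K$, while $\mathrm{Var}(\sum_jG_j)\le Kn^{2-\gamma}$ by (2.1).

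If $\gamma=1$, choose any sites and normalize $\mathbf 1^{\top}\Sigma^{-1}G$. Every covariance in (3.8) then equals $(\mathbf 1^{\top}\Sigma^{-1}\mathbf 1)^{-1/2}\ge\sqrt{\delta/n}$.

▷ **Test variables.** Given $u\ge1$, set
$$a:=\sqrt{2(\psi(u)+\ln(2n))},\qquad Y_m:=u\,\mathrm{sign}(G_m)\mathbf 1_{|G_m|>a}.$$
We have $\sum_m\mathbb P(|G_m|>a)\le e^{-\psi(u)}$. Hence $\mathbb E|S|\le1$ and $\|Y^\star\|_\Psi\le1$, so $\|S\|_\Psi\le2\mathcal K$.

The residuals $G_m-\mathrm{Cov}(G_m,\xi)\xi$ are jointly independent of $\xi$ and have variance at most $1$. They all belong to $[-a,a]$ with probability at least $1/2$. By (3.8),
$$\mathbb P(S=nu)\ge\tfrac12\,\mathbb P\big(\xi>2an^{\gamma/2}/b\big)\ge\exp\big(-Kn^\gamma(\psi(u)+\ln n)\big).$$
Comparison with (1.1) gives a constant $K_1\ge1$ such that
$$\psi\Big(\frac{nu}{2\mathcal K}\Big)\le(K_1n)^\gamma(\psi(u)+\ln n).$$

For $k\ge K_1$, take $n=\lfloor k/K_1\rfloor$. The ratio in (2.2) is then at most $4K_1\mathcal K$. For $k<K_1$, that ratio is at most $k\le2K_1\mathcal K$. Thus $\kappa_\gamma(\Psi)\le4K_1\mathcal K$. □

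### 3.3. Proofs of Corollary 2.3 and Theorem 2.4

In view of Theorem 2.1, (2.4) and (1.1), only the first moments remain to be estimated. Normalize $\delta=1$. By (2.1) and Hölder's inequality, $\|\Sigma\|_{\rm op}\le LM^{1-\gamma}$. We also use Schur's bound for the entrywise powers of a positive semidefinite matrix:
$$\|\Gamma^{\circ j}\|_{\rm op}\le\big(\max_m\Gamma_{mm}\big)^{j-1}\|\Gamma\|_{\rm op},\qquad j\ge1.\tag{3.9}$$

▷ **Corollary 2.3.** First take $B=\mathbb R$. Expand $\mathbb E[Y_m|G_m]$ in Hermite polynomials and apply (3.9) to the correlation matrix of $G$. This gives
$$\mathrm{Var}\,\mathbb E[S|G]\le LM^{1-\gamma}\sum_m\mathrm{Var}\,\mathbb E[Y_m|G_m].$$
The summands are independent given $G$, so $\mathrm{Var}\,S\le LM^{1-\gamma}\sum_m\mathrm{Var}\,Y_m$. In a Hilbert space, summing over an orthonormal basis yields $\|S\|_{L_2(B)}\le\sqrt L\,\mu_2M^{1-\gamma/2}$. □

▷ **Theorem 2.4.** By monotone convergence of the Orlicz norm, it suffices to treat finite subclasses of $\mathcal F$. So take $\mathcal F$ finite, $B=\ell_\infty(\mathcal F)$ and $Y_m=(f(X_m)-\mathbb Ef(X_1))_{f\in\mathcal F}$. Note that $\|Y_m\|_B\le\bar f(X_m)+\mathbb E\bar f(X_1)$.

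Symmetrize conditionally on $W$. Dudley's entropy bound and the covering estimate [vdVW96, Theorem 2.6.7], applied conditionally on the sample, give
$$\mathbb E\big\|S-\mathbb E[S|W]\big\|_B\le K_0\sqrt V\,\mathbb E\Big(\sum_m\bar f(X_m)^2\Big)^{1/2}\le K_0\sqrt{VM}\,\|\bar f(X_1)\|_{L_2}.$$

Let $s^2\in[1,L]$ be the common variance of the $G_m$, and put $\mathsf h_j:=\mathrm{He}_j/\sqrt{j!}$. Write
$$\mathbb E[f(X_m)|G_m]-\mathbb Ef(X_1)=\sum_{j\ge1}a_j(f)\,\mathsf h_j(G_m/s),\qquad\sum_{j\ge1}a_j(f)^2\le\mathrm{Var}\,f(X_1).$$
The $f$-coordinate of $\mathbb E[S|W]$ is $\sum_ja_j(f)T_j$, where $T_j:=\sum_m\mathbb E[\mathsf h_j(G_m/s)|W]$ does not depend on $f$.

Set $\Gamma:=(\Sigma-\mathrm{Id})/s^2$. Its diagonal entries are at most $1-1/L$. Mehler's formula and (3.9) give
$$\sum_{j\ge1}\mathbb ET_j^2=\sum_{j\ge1}\sum_{m,m'}\Gamma_{mm'}^j\le LM^{2-\gamma}\sum_{j\ge1}(1-1/L)^{j-1}=L^2M^{2-\gamma}.$$
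By the Cauchy–Schwarz inequality in $j$,
$$\mathbb E\big\|\mathbb E[S|W]\big\|_B\le LM^{1-\gamma/2}\sup_{f\in\mathcal F}\sqrt{\mathrm{Var}\,f(X_1)}.$$
Altogether, $\|S\|_{\Psi_\beta^{\mathtt{HT}}}\le KM\Delta$. □

### 3.4. Proof of Proposition 2.1

Denote the ratio in (2.2) by $\mathcal R(k,u)$. Note that $\mathcal R(1,u)=1$ and $\mathcal R(k,u)\le k$.

*Item 1.* If $\kappa:=\kappa_\gamma(\Psi)$ is finite, then $\mathcal R(\kappa k,u)\le\kappa$ reads
$$\psi(ku)\le(\kappa k)^\gamma(\psi(u)+\ln k+\ln\kappa).$$
This implies (1.4), because $\psi(u)\ge\ln2$. Conversely, assume (1.4) with $K\ge1$. For $k\ge K^{1/\gamma}$, apply it to $k/K^{1/\gamma}$ to get $\mathcal R(k,u)\le K^{1/\gamma}$. The same bound is trivial for smaller $k$.

*Item 2.* Here $\psi(x)=(\ln(1+\lambda x))^\beta$ for some $\lambda>0$. For $k,u\ge1$,
$$\psi(ku)\le\Big(1+\frac{\ln k}{\ln(1+\lambda)}\Big)^\beta\psi(u).$$
The prefactor is at most $k^\gamma$ for $k\ge k_0(\beta,\gamma)$. Thus $\mathcal R(k,u)\le\max(1,k_0)$.

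*Item 3.* We have $\mathcal R(k,u)\asymp k^{1-\gamma/\alpha}\,u\,(u^\alpha+\ln k)^{-1/\alpha}$. Its supremum over $u$ has order $k^{1-\gamma/\alpha}$.

*Item 4.* For $y\ge\ln2$, we have $e^{y/q}/2\le\psi^{-1}(y)\le e^{y/q}$. Put $z:=k^\gamma$. Since $k^\gamma\psi(u)\ge q\ln u$,
$$\mathcal R(k,u)\le2\big(z\,e^{-z\ln z/q}\big)^{1/\gamma}\le2\,(2q/\ln q)^{1/\gamma}.$$
The last step follows by considering $z\le\sqrt q$ and $z>\sqrt q$ separately. For $u=1$ and $z=q/\ln q$, we get $\mathcal R(k,1)\ge e^{-1-1/\gamma}(q/\ln q)^{1/\gamma}$. □

### 3.5. Proof of Proposition 2.2

We use the fact that the $\Psi_\beta^{\mathtt{HT}}$ norm dominates a positive multiple of the $L_4$ norm.

*Item 1.* Let $r=2/\gamma$ and $M:=\lfloor n^{1/\gamma}\rfloor$. Draw $v_1,\dots,v_M$ independently from $\mathcal N(0,\mathrm{Id}_n/n)$. Chevet's inequality [LT91, Chapter 3] gives
$$\mathbb E\sup_{|x|_2\le1}\big|(\langle v_m,x\rangle)_m\big|_r\le C_r\big(1+M^{1/r}n^{-1/2}\big)\le2C_r.$$
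So this supremum is at most $4C_r$ with probability at least $1/2$.

As $n\to\infty$, with probability tending to one, all the $|v_m|_2^2$ belong to $[1/2,2]$ and
$$\sup_{|x|_2\le2n}\Big|\frac1M\sum_m\cos(n\langle v_m,x\rangle)-e^{-n|x|_2^2/2}\Big|=o(1).\tag{3.10}$$
To obtain (3.10), apply Hoeffding's inequality on an $n^{-2}$-net with at most $(5n^3)^n$ points. The union bound is sufficient because $M/(n\ln n)\to\infty$. Both functions are $2n$-Lipschitz, which extends the estimate to the ball.

Fix a realization with all these properties. Let $G_m:=\langle v_m,g\rangle$, with $g$ standard Gaussian in $\mathbb R^n$. By duality, the upper bound in (2.1) holds with $\delta=1$ and $L=16C_r^2$.

For fixed $t>0$, let $B$ be the space of continuous functions on $\mathcal T:=\{x:|x|_2\le n,\ x_1\ge t\}$. Define
$$Y_m(x):=M^{-1}\cos\big(n(G_m-\langle v_m,x\rangle)\big).$$
Then $Y^\star\le1/M$ and $\|S\|_B\le1$. If $g\in\mathcal T$, then $\|S\|_B=1$. If $|g|_2\le n$ and $g_1\le t-1$, then $\|S\|_B=o(1)$ uniformly, by (3.10).

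Letting $n\to\infty$ in (1.3) would give $\mathbb P(g_1\ge t)^{1/2}\le K\,\mathbb P(g_1>t-1)$, with $K$ independent of $t$. This is false for large $t$.

*Item 2.* Let $\rho$ be the covariance function. Fix an even integer $j\ge2$ and take $Y_m:=\mathrm{He}_j(G_m)$. Let $\xi_M$ be $\sum_mG_m$ normalized to unit variance. Karamata's theorem gives
$$\mathrm{Var}\Big(\sum_mG_m\Big)\sim M^2\rho(M),\qquad\mathrm{Var}\,S\sim j!\,M^2\rho(M)^j.$$
By Jensen's inequality,
$$\mathrm{Cov}\big(S,\mathrm{He}_j(\xi_M)\big)=j!\sum_m\mathrm{Cov}(G_m,\xi_M)^j\ge(1+o(1))\,j!\,M\rho(M)^{j/2}.$$
So the correlation of these two variables tends to $1$, and $S/\|S\|_{L_2}$ converges in law to $\mathrm{He}_j(G_1)/\sqrt{j!}$.

By (2.4), $\|Y^\star\|_\Psi\le M^{o(1)}=o(\|S\|_{L_2})$. Hence (1.3) and Fatou's lemma would bound $\mathbb E\,\mathrm{He}_j(G_1)^4/(j!)^2$ uniformly in $j$. But $\mathrm{He}_j^2$ is monic of degree $2j$, so this ratio is at least $(2j)!/(j!)^2$, which is unbounded. □

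## 4. Conclusion

For Gaussian fields with memory exponent $\gamma$, the best constant in the Talagrand inequality has order $\kappa_\gamma(\Psi)$ for every normalized Young function (Theorems 2.1 and 2.2). An α-exponential norm is admissible exactly when $\alpha\le\gamma$. The β-heavy tailed norms are admissible for every $\gamma$, which yields pointwise and uniform concentration for long-memory log-normal models (Corollary 2.3 and Theorem 2.4).

We have not optimized the dependence of the constants on $(\gamma,L)$. Fractional Gaussian noise with $H<1/2$ is not covered, since its spectral density vanishes at the origin.

## References

[Ada08] R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*, 13:1000–1034, 2008.

[AK23] R. Adamczak and D. Kutek. On Orlicz spaces satisfying the Hoffmann-Jørgensen inequality. arXiv:2310.04163, 2023.

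[BCdL98] F.J. Breidt, N. Crato, and P. de Lima. The detection and estimation of long memory in stochastic volatility. *J. Econometrics*, 83:325–348, 1998.

[BDZ95] E. Bolthausen, J.-D. Deuschel, and O. Zeitouni. Entropic repulsion of the lattice free field. *Comm. Math. Phys.*, 170:417–443, 1995.

[BS13] J.-M. Bardet and D. Surgailis. Moment bounds and central limit theorems for Gaussian subordinated arrays. *J. Multivariate Anal.*, 114:457–473, 2013.

[Buc16] J. Buchsteiner. The function-indexed sequential empirical process under long-range dependence. arXiv:1603.06760, 2016.

[CGL] L. Chamakh, E. Gobet, and W. Liu. Orlicz norms and concentration inequalities for β-heavy tailed random variables. Preprint.

[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

[DT89] H. Dehling and M.S. Taqqu. The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.*, 17:1767–1783, 1989.

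[HJ74] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 52:159–186, 1974.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[JSZ85] W.B. Johnson, G. Schechtman, and J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.*, 13:234–253, 1985.

[KLS95] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13:541–559, 1995.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[LS93] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4:359–412, 1993.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.

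[MZ26] D. Milesis and G. Zheng. $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer–Major–Donsker principles. arXiv:2610.09404, 2026.

[NN20] I. Nourdin and D. Nualart. The functional Breuer–Major theorem. *Probab. Theory Related Fields*, 176:203–218, 2020.

[NSV03] F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.*, 14:351–366, 2003.

[Sam00] P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.*, 28:416–461, 2000.

[Tal89] M. Talagrand. Isoperimetry and integrability of the sum of independent Banach-space valued random variables. *Ann. Probab.*, 17:1546–1570, 1989.

[Tal96] M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 126:505–563, 1996.

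[Taq77] M.S. Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete*, 40:203–238, 1977.

[vdVW96] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
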